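# Random k-SAT Has No Useful Horn Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Horn approximation of a propositional theory is useful if it is small and settles most of the queries that actually arise. Greiner and Schuurmans showed how to learn a locally optimal one, and proposed testing their method on hard random instances. We determine how well the *best* approximation does on random $k$-SAT queries, allowing it new vocabulary, full knowledge of the distribution, and unlimited compilation time. *(i)* With $n$ variables and any sufficiently large constant number of clauses per variable, covering even a constant fraction of the queries takes $2^{\Theta(n)}$ Horn clauses. *(ii)* Polynomial size becomes sufficient at $n^{k-1}$ clauses, up to polylogarithmic factors, although general polynomial-time reasoning already succeeds near $n^{k/2}$. The bounds use no complexity assumptions, and they hold for every monotone circuit that certifies unsatisfiability. The main tool shows that, after a constant-factor change of density, limited independence fools monotone circuits of exponential size from one side.

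## 1 Introduction

Knowledge compilation [SK96] replaces a theory $\Sigma$ by two Horn theories, a strengthening $S$ and a weakening $W$. A query receives the answer Yes if it follows from $W$, and No if it does not follow from $S$. Greiner and Schuurmans [GS92] bound the sizes of $S$ and $W$, and judge the pair by its *coverage*: the probability that a random query receives an answer. Their AdComp algorithm climbs to an approximate local optimum of this measure. Whether that is worthwhile depends on how good the global optimum is. Three issues make this hard to assess.

**Issue 1: New Vocabulary.** The strongest weakening can be exponentially large, but auxiliary atoms sometimes shrink it. Selman and Kautz rule out a general polynomial bound unless $NP\subseteq P/poly$ [SK96]. Unconditional worst-case bounds follow from the correspondence between unit propagation and monotone circuits [BKNW09].

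**Issue 2: Typical Queries.** An approximation may ignore rare queries, so worst-case bounds do not limit its coverage. Nor do resolution lower bounds for random formulas [CS88, BKPS02], since a compiler may store any true lemma without storing its proof. Lower bounds for approximate compilation into d-DNNF [CM20] concern a different target language and measure error over models.

**Issue 3: The Exponent.** Known monotone lower bounds for inconsistency problems, such as those in [GKRS19, CGR+25], have the form $2^{n^{\delta}}$ with $\delta<1$ and use specially structured inconsistent instances. They leave room for a large saving over exhaustive search. The bounds for random formulas in [HP17, FPPR17] have logarithmic clause width and concern a different function, built from one fixed formula.

This paper addresses all three issues for the random instances of [MSL92], which [GS92] singles out as a test. Section 2 states the results and gives the upper bound. Section 3 extends them and says what remains open. The lower bounds are proved in Appendices A and B.

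## 2 The Best Possible Coverage

Subsection 2.1 fixes the setting and Subsection 2.2 states the main theorem. Subsection 2.3 presents the probabilistic result behind the exponential bound, and Subsection 2.4 constructs a good weakening. Throughout, $k\ge3$ is fixed, constants may depend on $k$, and logarithms have base 2.

### 2.1 Our Setting

**The Theory.** There are $N=2^k\binom nk$ clauses on $k$ distinct variables from $x_1,\dots,x_n$. Give each clause $C$ a selector atom $s_C$, and let
$$\Sigma=\{\neg s_C\vee C\}_C .$$
A theory of this kind is also used in [SK96]. A set $F$ of clauses determines the query $\sigma_F=\bigvee_{C\in F}\neg s_C$. Then $\Sigma\models\sigma_F$ iff $F$ is unsatisfiable.

**The Queries.** The random formula $F$ contains each clause independently with probability $p=m/N$, so it has $m$ clauses on average.

**Weakenings.** We call a Horn theory $W$, over any vocabulary, a *weakening* if $W\models\sigma_F$ implies $\Sigma\models\sigma_F$ for every $F$. This includes every weakening in the sense of [GS92]. Its size $|W|$ is its number of clauses.

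**Coverage.** Write $\mathrm D[T]=\Pr[T\models\sigma_F]$. The coverage of $\langle S,W\rangle$ is $\mathrm D[W]+(1-\mathrm D[S])$. A sound No requires a satisfiable $F$, so the second term is at most
$$\Pr[F\text{ is satisfiable}]\le 2^n\exp(-m/2^k).$$
For $m\ge2^kn$, the coverage is therefore $\mathrm D[W]+o(1)$.

### 2.2 The Main Theorem

Define three exponents:
$$e_1=\Big(\frac{n^k}{m^2}\Big)^{\frac1{k-2}},\qquad e_2=\frac1{\log n}\Big(\frac{n^{k-1}}m\Big)^{\frac1{2k}},\qquad e_3=\Big(\frac{n^{k-1}}m\Big)^{\frac1{k-2}} .$$

**Theorem 1** *There are constants $c,c'>0$ such that, as $n\to\infty$:*

1. *If $n\le m\le n^{k-1}/(\log n)^{5k}$, every weakening with $|W|\le2^{c\max(e_1,e_2)}$ has $\mathrm D[W]=o(1)$.*
2. *If $m\ge c'n$, some weakening with $|W|\le n^{O(1)}2^{c'e_3}$ has $\mathrm D[W]=1-o(1)$.*

(Part 1 is proved in Appendix A, and Part 2 in Subsection 2.4.)

The theorem is sharp at both ends of the density range.

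*Constant density.* Let $m=\Delta n$ for a sufficiently large constant $\Delta$. For each fixed $\epsilon\in(0,1)$, the smallest approximation with coverage at least $\epsilon$ has size $2^{\Theta(n)}$. The bound on Yes answers holds for every constant $\Delta\ge1$, including the region $\Delta\approx4.3$ of 3-SAT.

*Polynomial size.* It suffices when $m\ge n^{k-1}/(\log n)^{k-2}$, and gives vanishing coverage when $2^kn\le m\le n^{k-1}/(\log n)^{5k}$. By contrast, a sound polynomial-time algorithm refutes almost all $F$ once $m\ge n^{k/2}(\log n)^{O(1)}$ [AOW15]. Between these two thresholds almost every query is tractable, yet no small Horn approximation covers a constant fraction of them.

**Example:** Take $k=3$ and $m=n^{1.7}$. Almost all queries can be answered in polynomial time. A Horn approximation covering 1% of them needs $2^{n^{0.05-o(1)}}$ clauses. □

### 2.3 Statistical Foundations

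A *monotone circuit* has inputs, constants, and binary AND and OR gates. Its size counts all of these. We identify an input vector with the set of its ones. The following translation is standard; see [BKNW09].

**Lemma 1** *For a Horn theory $W$ with $K$ clauses, the predicate $W\models\sigma_F$ is computed from $F$ by a monotone circuit of size $O((N+K)^3)$.*

**Proof:** The predicate holds iff forward chaining from $\{s_C:C\in F\}$ derives the body of a clause with no positive literal. Only selectors and clause heads can become true, so we can drop clauses whose bodies mention other atoms. The remaining bodies have at most $N+K$ atoms. Chaining stabilizes within $K$ rounds, and each round takes $O(K(N+K))$ gates. □

Appendix A uses $W$ only through this circuit. Part 1 thus holds for all monotone circuits that reject every satisfiable formula.

Call a random subset $R$ of a finite set $U$ *$r$-wise uniform* if, for every $T\subseteq U$ with $|T|\le r$, the set $R\cap T$ is uniform among the subsets of $T$.

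**Theorem 2** *There is an absolute constant $\gamma>0$ with the following property. Let $R\subseteq U$ be $r$-wise uniform, where $r\ge4000$. Let $F$ contain each element of $U$ independently with probability $\gamma$. Then every monotone circuit $g$ of size $G$ satisfies*
$$\Pr[g(F)=1]\ \le\ \Pr[g(R)=1]+G\,2^{-r}.$$

(The proof appears in Appendix B.)

Nothing here depends on $|U|$ or on the depth of $g$. It is essential for the $2^{\Omega(n)}$ bound that $\gamma$ is also independent of $G$. The closest work we know derandomizes sunflower lemmas to prove monotone lower bounds [She26, CFM+26].

Our proof gives each gate a numerical score. The score uses a low-degree surrogate for the event $F\subseteq R$, in the manner of pseudo-calibration [BHK+19]. It is tiny at the inputs, and is large at the output if the theorem fails. It at most doubles at each gate, which by itself bounds only depth. The key step, Lemma 3, undoes the doubling by discarding an exponentially small fraction of the $F$'s and $R$'s.

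Discarding inputs gate by gate follows [GGKS20]. Lemma 3 is akin to the removal lemma for product graphs in [FR18], but applies to a signed kernel and has polynomial losses.

### 2.4 Building a Good Weakening

We tabulate a restricted Davis–Putnam search, whose running time has the same exponent $e_3$ [BKPS02].

Fix a set $V$ of $v=\max(k,\lceil c_0e_3\rceil)$ variables. For $c'$ large in terms of $c_0$, we have $v\le n/2$. Call a clause *useful* if exactly $k-2$ of its variables lie in $V$. Each full assignment falsifies $\binom v{k-2}\binom{n-v}2$ useful clauses. For a large constant $c_0$,
$$p\binom v{k-2}\binom{n-v}2\ \ge\ \frac m{(2n)^k}\Big(\frac vk\Big)^{k-2}\frac{n^2}9\ \ge\ n .$$
So the useful clauses of $F$ are satisfiable with probability at most $2^n\exp(-n)$.

Each assignment $\rho$ to $V$ turns the useful clauses into a 2-CNF. Introduce an atom $u^\rho$, and atoms $I^\rho_{a,b}$ for literals $a,b$ outside $V$. Let $W$ contain:

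- $s_C\to I^\rho_{\neg a,b}$ and $s_C\to I^\rho_{\neg b,a}$, whenever $\rho$ reduces the useful clause $C$ to $a\vee b$;
- $I^\rho_{a,b}\wedge I^\rho_{b,b'}\to I^\rho_{a,b'}$;
- $I^\rho_{a,\neg a}\wedge I^\rho_{\neg a,a}\to u^\rho$;
- the single clause $\bigvee_\rho\neg u^\rho$.

By the implication-graph criterion for 2-SAT, $W\models\sigma_F$ iff the useful clauses of $F$ are unsatisfiable. Since $|W|\le2^vn^{O(1)}$, Part 2 follows. □

## 3 Extensions

**Extension 1. Other Tractable Targets:** Suppose $W$ is an arbitrary CNF, and a query is answered by asserting its selectors and running unit propagation. A Horn theory with one atom per literal simulates this, with size linear in $N$ and the length of $W$. Resolution of fixed width has a polynomial simulation with one atom per short clause. Part 1 therefore applies to these systems too, with size measured by length. This covers renamable Horn theories and 2-CNFs.

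**Extension 2. Allowing Errors:** Soundness is needed only on average. Suppose $e_1\ge\log^2n$. Form a *planted* formula by choosing a uniform assignment and including, with probability $p/\gamma$, each clause that has an odd number of true literals. Planted formulas are satisfiable and have $O(m)$ clauses on average. Subsection A.1 shows that any Horn theory of size at most $2^{ce_1}$, sound or not, says Yes to planted formulas at least as often as to random ones, up to $o(1)$.

**Extension 3. Parity Constraints:** Let the selectors name $k$-variable equations modulo 2, so that Gaussian elimination answers every query. Assume $2n\le m\le n^{k/2}/\log^kn$. Subsection A.1 applies with $R$ the set of equations that $x$ satisfies, and gives the lower bound $2^{ce_1}$.

Here the exponent is optimal up to polylogarithmic factors throughout the range. By [HKM23], for $j\le n$, any $k$-uniform hypergraph with at least a sufficiently large constant times $n(n/j)^{k/2-1}\log n$ edges has a nonempty set of $O(j\log n)$ edges covering each vertex an even number of times. Take $j=\lceil e_1\log^4n\rceil$.

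If $j\le n/\log^2n$, then almost every $F$ either contains two contradictory equations on the same variables or contains $\Omega(\log n)$ disjoint such sets. In the latter case each set is independently inconsistent with probability $1/2$. Listing all inconsistent sets of size $O(j\log n)$ thus gives coverage $1-o(1)$ with $2^{O(e_1\log^6n)}$ clauses. For larger $j$, tabulating all assignments meets the same bound.

**Future Work.** First, for $k$-SAT at intermediate densities our bounds leave a polynomial gap in the exponent. We conjecture that $e_3$ is the right value. Second, we do not bound how often a strengthening can say No below the satisfiability threshold. Third, our constants are very poor, so the results say nothing about practical values of $n$.

## 4 Conclusion

Tuning a compiled theory to its queries avoids worst-case lower bounds, but on random $k$-SAT it meets an average-case bound that is just as strong. Our result differs from earlier limits on compilation in three ways: [1] it concerns almost all entailed queries from a standard distribution; [2] it is unconditional, and so applies to every learner, whatever its sample size or running time; and [3] it gives the right order of the exponent at constant density and locates the onset of polynomial size.

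## A Proof of Theorem 1

Subsection 2.4 established Part 2. For Part 1, put $\bar e=\max(e_1,e_2)$. The assumed range of $m$ gives $\bar e\ge(\log n)^{3/2}$. For large $n$, Lemma 1 yields a monotone circuit $g$ of size $G\le2^{4c\bar e}$ that rejects every satisfiable formula. We show that $\Pr[g(F)=1]=o(1)$ when $c$ is small enough.

### A.1 The case $\bar e=e_1$

Here $m=o(n^{k/2})$, so $p/\gamma\le1$ for large $n$. Generate $F$ in two stages. First draw a set $U$ of clauses at rate $p/\gamma$. Then keep each clause of $U$ with probability $\gamma$.

Call a nonempty set of clauses *even* if each variable occurs in it an even number of times. At most $(ktn)^{kt/2}$ sequences of $kt$ variables have this property: pair up the positions, then label the pairs. So $t$ independent uniform clauses have it with probability at most $(4kt/n)^{kt/2}$. The expected number of even $t$-subsets of $U$ is therefore at most
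$$\frac{(m/\gamma)^t}{t!}\Big(\frac{4kt}n\Big)^{kt/2}\le\Big(O(1)\cdot(t/e_1)^{(k-2)/2}\Big)^t .$$
Let $r=\lfloor c_1e_1\rfloor$, with $c_1$ so small that the base is at most $1/2$ for all $t\le r$. Since $e_1\to\infty$, the sum over $1\le t\le r$ tends to 0. So with probability $1-o(1)$, $U$ has no even subset of size at most $r$.

Fix such a $U$. We use the familiar strengthening of clauses to parities [Fei02]. For a uniform assignment $x$, let $R$ consist of the clauses of $U$ that have an odd number of true literals. Membership in $R$ is an affine function of $x$ modulo 2, and any $r$ of these functions have linearly independent linear parts. Hence $R$ is $r$-wise uniform. Applying Theorem 2 and averaging over $U$ gives, for $c\le c_1/8$,
$$\Pr[g(F)=1]\le\Pr[g(R)=1]+o(1).$$
Since $x$ satisfies $R$, the first term on the right is zero. □

### A.2 The case $\bar e=e_2$

This case uses Razborov's approximation method [Raz85] in its robust-sunflower form [Ros14]. As in [BM25, CGR+25], the sunflower step acts on variables rather than on circuit inputs. Hall's theorem connects the two. We use the following result.

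**Fact 1** ([FKNP21], building on [ALWZ21]) *There is an absolute constant $K_0$ with the following property. Let $\Lambda$ be a random set of size at most $\ell$, where $\ell\ge2$, with $\Pr[I\subseteq\Lambda]\le q^{|I|}$ for all $I$. A set containing each element independently with probability $\min(1,K_0q\log\ell)$ contains some set in the support of $\Lambda$ with probability at least $1/2$.*

Let $t=\lfloor c_2e_2\rfloor$ and $w=\lceil2t\log(2N+2)\rceil$. Write $\mathrm{Sat}(T)$ for the set of assignments satisfying the formula $T$, and $\mu$ for the uniform measure on assignments.

Say that $T$ *excludes* a set $X$ of assignments if $X\cap\mathrm{Sat}(T)=\emptyset$. Call $X$ *clean* if, for all $T$ with $|T|\le2t$, the measure $\mu(X\cap\mathrm{Sat}(T))$ is either zero or at least $2^{-w}$. Put
$$\alpha=3n(8kt)^k,\qquad\beta=4K_0(w+1)\log(2t).$$

**Lemma 2** *If $X$ is clean and $1\le j\le2t$, at most $(\alpha\beta^k)^j$ formulas with $j$ clauses are inclusion-minimal among those excluding $X$.*

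**Proof:** Let $\mathcal H$ be this family, and assume it is nonempty. For a formula $T_0$ and a set $J$ of variables, let $\mathcal H(T_0,J)$ consist of the members that contain $T_0$ and mention every variable of $J$. Choose $(T_0,J)$ to maximize
$$|\mathcal H(T_0,J)|\;\alpha^{|T_0|}\beta^{|J|}.$$
The maximum is at least $|\mathcal H|$, and $|J|\le kj$. If $|T_0|=j$, the maximum is at most $(\alpha\beta^k)^j$ and we are done. Suppose instead that $|T_0|<j$.

Draw $T$ uniformly from $\mathcal H(T_0,J)$. By maximality,
$$\Pr[T_1\subseteq T]\le\alpha^{-|T_1|},\qquad\Pr[T\text{ mentions all of }J_1]\le\beta^{-|J_1|}\tag{1}$$
for all $T_1$ disjoint from $T_0$ and all $J_1$ disjoint from $J$.

For $1\le i\le j$, the number of $i$-clause formulas with fewer than $i$ variables outside $J$ is at most
$$n^{i-1}\big(2(|J|+i)\big)^{ki}\le(\alpha/3)^i .$$
By (1), $T\setminus T_0$ contains such a formula with probability at most $\sum_{i\ge1}3^{-i}=1/2$. Condition on its containing none.

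Hall's theorem now matches the clauses of $T\setminus T_0$ to distinct variables outside $J$. Let $\Lambda$ be the set of matched literals. It is consistent, and making it true satisfies $T\setminus T_0$. By (1) and the conditioning, $\Pr[I\subseteq\Lambda]\le(2/\beta)^{|I|}$ for all $I$.

Apply Fact 1 with $\ell=2t$ to $w+1$ independent random sets of literals. Their union has rate at most $1/2$. So a set of literals drawn at rate $1/2$ contains some possible $\Lambda$ with probability at least $1-2^{-w-1}$.

The true literals of a uniform assignment do at least as well. To see this, change the sampling rule one variable $y$ at a time. Given the other literals, success is certain, is impossible, needs one specified literal of $y$, or needs either literal of $y$. It never needs both, because each $\Lambda$ is consistent. In every case, picking exactly one literal of $y$ uniformly is no worse.

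An assignment that makes a possible $\Lambda$ true lies outside $X\cap\mathrm{Sat}(T_0)$, since the corresponding $T$ excludes $X$. Thus $\mu(X\cap\mathrm{Sat}(T_0))<2^{-w}$. As $X$ is clean, $T_0$ excludes $X$. This contradicts the minimality of the members of $\mathcal H$. □

Let $F_x$ be the set of all clauses satisfied by $x$. Start with all assignments *surviving*. For each gate $f$, let $X_f$ be the set of surviving $x$ with $f(F_x)=0$.

While some gate $f$ and some $T$ with $|T|\le2t$ have $0<\mu(X_f\cap\mathrm{Sat}(T))<2^{-w}$, delete those assignments. Each pair $(f,T)$ is used at most once. The total measure deleted is thus at most $G(N+1)^{2t}2^{-w}\le G4^{-t}$. Afterwards every $X_f$ is clean.

We have
$$p\,\alpha\beta^k=O\big((m/n^{k-1})(t\log n)^{2k}\big),$$
which is at most $1/4$ for small $c_2$. Take $c$ small enough that $G\le2^{t-1}$. Call $F$ *exceptional* if it contains a minimal formula excluding some $X_f$ whose size lies in $(t,2t]$. By Lemma 2, this has probability at most $G\sum_{j>t}4^{-j}=o(1)$.

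Suppose $F$ is not exceptional. We claim that whenever $f(F)=1$, some $T\subseteq F$ with $|T|\le t$ excludes $X_f$. The proof is by induction on gates.

- For the input $C$, take $\{C\}$. For the constant 1, take $\emptyset$.
- At an OR gate, $X_f$ is the intersection of the children's sets. Use the formula of a child that accepts $F$.
- At an AND gate, $X_f$ is the union of the children's sets. The union of their formulas excludes it and has at most $2t$ clauses. A minimal excluding subformula has at most $t$ clauses, as $F$ is not exceptional.

Every $F_x$ is satisfiable, so $X_g$ contains all survivors, and $\mu(X_g)>1-2^{-t}$. A satisfiable $T$ with $|T|\le t$ has $\mu(\mathrm{Sat}(T))\ge2^{-t}$, so it cannot exclude $X_g$.

An accepted, unexceptional $F$ therefore has an unsatisfiable subformula with at most $t$ clauses. By Hall's theorem, $F$ then contains $i\le t$ clauses on fewer than $i$ variables. This has probability at most $\sum_{i\ge1}(n(2t)^kp)^i=o(1)$, because $n(2t)^kp\le\beta^{-k}\to0$. □

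## B Proof of Theorem 2

The only outside result needed is hypercontractivity.

**Fact 2** ([OD14, Chapter 10]) *Let $q>2$. Let $Y_i$ be independent random variables, each either constant or satisfying $\|Y_i-EY_i\|_q\le M\|Y_i-EY_i\|_2$, where $M\ge1$. Every multilinear polynomial $f$ of degree at most $j$ in the $Y_i$ satisfies $\|f\|_q\le(2M\sqrt{q-1})^j\|f\|_2$.*

### B.1 Setup

We make no attempt to optimize constants. Put
$$u=2^{-740},\qquad\kappa=2^{-396000},\qquad\gamma=\kappa u^4,$$
$$h=\lfloor r/4000\rfloor,\qquad d=1000h,\qquad\eta=2^{-18d},\qquad\theta=\eta^9 .$$
Then $r/8\le d\le r/4$, $\ (2u)^d\le\eta^{41}$, and $\kappa^{h/2}=\eta^{11}$.

Encode $R$ by $z\in\{\pm1\}^U$, with $z_i=1$ iff $i\in R$. Write $z_T=\prod_{i\in T}z_i$. The functions $z_T$ with $|T|\le2d$ are orthonormal.

Let $Q$ be the distribution of independent variables $\xi_i$, $i\in U$, with
$$\Pr[\xi_i=1]=u^4,\qquad\Pr[\xi_i=\pm u]=\tfrac12(1-u^4\mp u^3).$$
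Thus $E\xi_i=0$ and $E\xi_i^2\le4u^2$. Let $y_i$ be the indicator of $\xi_i=1$.

Generate $F$ by keeping each $i$ with $y_i=1$ independently with probability $\kappa$. This gives $F$ the required distribution. Let $Q_F$ be the distribution of $\xi$ given $F$. For each $z$, also define
$$P_z(\xi)=Q(\xi)\prod_i(1+z_i\xi_i).$$
Both $Q_F$ and $P_z$ are product probability distributions. Unless marked otherwise, expectations and norms of functions of $\xi$ refer to $Q$.

**The low-degree operator.** For a function $\varphi$ of $z$, define
$$B_j\varphi(\xi)=\sum_{|T|\le j}E_z[\varphi z_T]\;\xi_T .$$
Then $B_d1=B_{2d}1=1$. The $\xi_T$ are orthogonal with norms at most $(2u)^{|T|}$, so Bessel's inequality gives
$$\|B_d\varphi\|_2\le\|\varphi\|_2,\qquad\|B_{2d}\varphi-B_d\varphi\|_2\le\eta^{41}\|\varphi\|_2 .\tag{2}$$

Say that $f(\xi)$ has *degree at most $j$* if it is a sum of functions of at most $j$ coordinates each. Such an $f$ is orthogonal to every $\xi_T$ with $|T|>j$. Expanding the product that defines $P_z$ gives
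$$E_z\big[\varphi(z)\,E_{P_z}f\big]=E[f\cdot B_j\varphi].\tag{3}$$

**Two norm comparisons.** Under $Q$ or $Q_F$, a nonconstant $\xi_i$ takes each of $\pm u$ with probability at least $1/3$, and takes 1 with probability at most $u^4$. Its centered 2-norm is at least $2u/3$ and its centered 4-norm is at most $2.4u$. By Fact 2, every $b=B_d\varphi$ satisfies
$$\|b\|_4\le2^{4d}\|b\|_2\qquad\text{under $Q$ and under each $Q_F$.}\tag{4}$$

Under $Q$ or $P_z$, each $y_i$ is Bernoulli with mean $0$, $u^4$ or $2u^4$. Apply Fact 2 with $q=40$ and $M=2/u^2$. Since $(25/u^2)^h\le\eta^{-1/10}$, every multilinear polynomial $f$ of degree at most $h$ in $y$ satisfies
$$\|f\|_{40}\le\eta^{-1/10}\|f\|_2\qquad\text{under $Q$ and under each $P_z$.}\tag{5}$$

**The score.** For a set $A$ of $F$'s and a set $X$ of $z$'s, define
$$\nu(A,X)=\sup\Big\{E\big[1_A(F)\,(B_d\varphi(\xi))^2\big]^{1/2}:\ \|\varphi\|_2\le1,\ \varphi=0\text{ outside }X\Big\}.$$
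Shrinking $A$ or $X$ cannot increase $\nu$. By the triangle inequality, $\nu$ is subadditive under unions in either argument.

### B.2 Halving the score

**Lemma 3** *If $\nu(A,X)\le2\theta$, there are $A'\subseteq A$ and $X'\subseteq X$ with*
$$\Pr[F\in A\setminus A']\le2\eta,\qquad\Pr[z\in X\setminus X']\le3\eta,\qquad\nu(A',X')\le\theta .$$

**Proof:** Let $a(\xi)=\Pr[F\in A\mid\xi]$. This is a $[0,1]$-valued function of $y$. Let $\bar a$ be its orthogonal projection onto polynomials of degree at most $h$ in $y$.

Write $F_i$ for the indicator of $i\in F$. Then $E[F_i-\gamma\mid\xi]=\kappa(y_i-u^4)$, whose variance is at most $\kappa$ times that of $F_i$. Conditional expectation therefore shrinks the level-$j$ Fourier component of $1_A$ by a factor $\kappa^{j/2}$ or smaller. Hence
$$\|a-\bar a\|_2\le\eta^{11},\qquad\|\bar a\|_2\le1 .\tag{6}$$

*Step 1: $\bar a$ is small under $P_z$ for almost all $z\in X$.* Let $b_0=B_d1_X$. Since $0\le a\le1$,
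$$E[a^2b_0]\le E[a\,b_0^2]^{1/2}\le\nu(A,X)\le2\theta .$$
By Hölder's inequality, (2) and (4)–(6),
$$\big|E[(\bar a^2-a^2)b_0]\big|\le\|\bar a-a\|_2\,\|\bar a+a\|_4\,\|b_0\|_4\le\eta^{11}\cdot2\eta^{-1/10}\cdot2^{4d}\le\theta .$$
The function $\bar a^2$ has degree at most $d$, so (3) gives
$$E_z\big[1_X\,E_{P_z}\bar a^2\big]=E[\bar a^2b_0]\le3\eta^9 .$$
Let $X'=\{z\in X:E_{P_z}\bar a^2\le\eta^8\}$. By Markov's inequality, $\Pr[z\in X\setminus X']\le3\eta$.

*Step 2: every test function on $X'$ is negligible where $\bar a$ is not small.* Let $\varphi$ vanish outside $X'$, with $\|\varphi\|_2\le1$. Put $b=B_d\varphi$ and $f=\bar a^{10}b$. Both $f$ and $b^2$ have degree at most $2d$.

For $z\in X'$, (5) gives $(E_{P_z}\bar a^{20})^{1/2}\le(\eta^{-1/10}\eta^4)^{10}=\eta^{39}$. By (3) with the constant function 1, we also have $E_zE_{P_z}b^2=E\,b^2\le1$. Applying (3) and then Cauchy–Schwarz twice,
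$$E[f\cdot B_{2d}\varphi]=E_z[\varphi\,E_{P_z}f]\le\eta^{39}\,E_z\big[|\varphi|\,(E_{P_z}b^2)^{1/2}\big]\le\eta^{39}.$$
By (4) and (5), $\|f\|_2\le\|\bar a\|_{40}^{10}\|b\|_4\le\eta^{-2}$. So by (2), replacing $B_{2d}\varphi$ with $b$ changes the left side by at most $\eta^{39}$. Therefore
$$E[\bar a^{10}b^2]\le2\eta^{39}.$$
Let $\mathcal E=\{\xi:|\bar a(\xi)|\le\eta^2\}$, a set that does not depend on $\varphi$. Then
$$E[b^2\,1_{\xi\notin\mathcal E}]\le2\eta^{19}.\tag{7}$$

*Step 3: $\mathcal E$ can be ignored for almost all $F\in A$.* By (6),
$$\Pr[F\in A,\ \xi\in\mathcal E]=E[a\,1_{\mathcal E}]\le\eta^2+\eta^{11}\le2\eta^2 .$$
Let $A'=\{F\in A:Q_F(\mathcal E)\le\eta\}$. By Markov's inequality, $\Pr[F\in A\setminus A']\le2\eta$.

For $F\in A'$, Cauchy–Schwarz and (4) give
$$E_{Q_F}[b^21_{\mathcal E}]\le\sqrt\eta\;2^{8d}\,E_{Q_F}b^2\le\tfrac12E_{Q_F}b^2 .$$
Thus $E_{Q_F}b^2\le2E_{Q_F}[b^21_{\xi\notin\mathcal E}]$. Averaging over $F$ and using (7),
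$$E[1_{A'}(F)\,b^2]\le4\eta^{19}\le\theta^2 .$$
This holds for every admissible $\varphi$, so $\nu(A',X')\le\theta$. □

### B.3 Passing through the circuit

Initially all $F$ and all $z$ *survive*. For a gate $f$, let $A_f$ be the set of surviving $F$ that it accepts. Let $X_f$ be the set of surviving $z$ whose set $R$ it rejects. We process the gates from inputs to output, and ensure that $\nu(A_f,X_f)\le\theta$ for each. Later deletions preserve this bound.

*Constants.* One of the two sets is empty, so $\nu=0$.

*The input $i$.* If $F\in A_f$, then $\xi_i=1$. If $\varphi$ vanishes outside $X_f$, then $\varphi z_i=-\varphi$. So for $i\notin T$ and $|T|<d$, the terms of $B_d\varphi$ indexed by $T$ and $T\cup\{i\}$ cancel. Only terms with $|T|=d$ remain. By Bessel's inequality, $\nu\le(2u)^d\le\theta$.

*OR and AND gates.* Let the children be $f_1,f_2$. For OR, $A_f=A_{f_1}\cup A_{f_2}$ and $X_f=X_{f_1}\cap X_{f_2}$. For AND, union and intersection are exchanged. In both cases $\nu(A_f,X_f)\le2\theta$. Apply Lemma 3, and delete the $F$'s and $z$'s that it discards.

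In total we delete $F$'s of probability at most $2G\eta$ and $z$'s of probability at most $3G\eta$. Let $A=A_g$ and $X=X_g$ be the final sets at the output. Since $B_d1_X=1-B_d(1-1_X)$, the triangle inequality and (2) give
$$\theta\ \ge\ E\big[1_A\,(B_d1_X)^2\big]^{1/2}\ \ge\ \Pr[F\in A]^{1/2}-\Pr[z\notin X]^{1/2}.$$
Hence $\Pr[F\in A]\le\Pr[z\notin X]+3\theta$. Accounting for the deleted inputs,
$$\Pr[g(F)=1]\le\Pr[g(R)=1]+5G\eta+3\theta .$$
Finally, $5G\eta+3\theta\le8G\eta\le G2^{-r}$, because $d\ge r/8$. □

## References

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[AOW15] S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. In *FOCS*, 2015.

[BHK+19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48, 2019.

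[BKNW09] C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit complexity and decompositions of global constraints. In *IJCAI*, 2009.

[BKPS02] P. Beame, R. Karp, T. Pitassi, and M. Saks. The efficiency of resolution and Davis–Putnam procedures. *SIAM Journal on Computing*, 31, 2002.

[BM25] J. Błasiok and L. Meierhöfer. Hardness of clique approximation for monotone circuits. In *CCC*, 2025.

[CFM+26] B. Cavalar, T. Borém Fabris, P. Mukhopadhyay, S. Srinivasan, and A. Yehudayoff. Derandomized sunflowers and radical lower bounds. arXiv:2611.23109, 2026.

[CGR+25] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

[CM20] A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. In *IJCAI*, 2020.

[CS88] V. Chvátal and E. Szemerédi. Many hard examples for resolution. *Journal of the ACM*, 35, 1988.

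[Fei02] U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

[FKNP21] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194, 2021.

[FPPR17] N. Fleming, D. Pankratov, T. Pitassi, and R. Robere. Random Θ(log n)-CNFs are hard for cutting planes. In *FOCS*, 2017.

[FR18] E. Friedgut and O. Regev. Kneser graphs are like Swiss cheese. *Discrete Analysis*, 2018.

[GGKS20] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 16, 2020.

[GKRS19] M. Göös, P. Kamath, R. Robere, and D. Sokolov. Adventures in monotone complexity and TFNP. In *ITCS*, 2019.

[GS92] R. Greiner and D. Schuurmans. Learning useful Horn approximations. In *KR*, 1992.

[HKM23] J.-T. Hsieh, P. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. In *SODA*, 2023.

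[HP17] P. Hrubeš and P. Pudlák. Random formulas, monotone circuits, and interpolation. In *FOCS*, 2017.

[MSL92] D. Mitchell, B. Selman, and H. Levesque. Hard and easy distributions of SAT problems. In *AAAI*, 1992.

[OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[Raz85] A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281, 1985.

[Ros14] B. Rossman. The monotone complexity of k-clique on random graphs. *SIAM Journal on Computing*, 43, 2014.

[She26] K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.

[SK96] B. Selman and H. Kautz. Knowledge compilation and theory approximation. *Journal of the ACM*, 43, 1996.
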